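# Agreement among String Extension Learners: Replicability and the Exact List Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** A String Extension Learner conjectures the supremum of its examples in a lattice of grammars. Two such learners reach the same grammar in the limit, but after finitely many random examples they may disagree. We determine how much agreement is possible.

The *list number* of a class is the least number of hypotheses to which an arbitrarily accurate learner can be confined, with high probability, on each source of examples. We prove that for every finite lattice, with pauses allowed in the data, the list number is exactly one more than the homological dimension of the lattice. This bound is attained from positive examples without overgeneralization. Neither negative examples nor hypotheses outside the class improve it. As a consequence, there are finite classes of VC dimension 2 with arbitrarily large list number.

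We also show that every String Extension Learner can be made replicable for targets of height at most n, using polynomially many suprema. At constant accuracy and confidence, O(n³) examples suffice.

## 1 Introduction

In Gold's model [Gol67], a learner reads a text for a language and must eventually settle on one correct grammar. Kasprzik and Kötzing [KK10], building on Heinz [Hei10], described a general way of doing so. Grammars form a lattice, each word is mapped into the lattice, and the learner conjectures the supremum of what it has seen. In computational learning theory this method is known as the closure algorithm [HSW90]. The authors of [KK10] list many good properties of these *String Extension Learners* and propose to study their probabilistic behavior. The VC dimension of their classes is analyzed in [HKK12].

The VC dimension governs accuracy, which is only half of Gold's criterion. The other half is settling on a grammar. For random data, this becomes the question whether learners who see different samples from one source end up with the *same* grammar, as the children of a speech community are usually taken to do. A String Extension Learner does not, since a single rare word changes its conjecture.

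There are two established ways of making the question precise. A learner is *replicable* if two runs with independent samples and a common random seed agree with high probability [ILPS22]. Without a common seed, one asks that nearly all runs end in a short list of hypotheses [CMY23, DPVV23]. The shortest possible length is the *list number* of the class. Its reciprocal is the best attainable global stability in the sense of [BLM20], as shown in [CMY23].

The list number is at least the VC dimension [CMY23]. For finite extremal classes it exceeds the VC dimension by at most one [BHH+25], and further upper bounds, including one by a height parameter, appear in [BHH+26]. The question whether the list number of a finite class is bounded by any function of its VC dimension goes back to [CMY23] and has, to our knowledge, remained open.

Efficient replicability is also delicate. Under cryptographic assumptions it does not follow from efficient learning with few mistakes [BCD24, BGH+23]. Noivirt, Sorrell and Tsfadia [NST26] obtained it for linear spans in dimension n, using O(n⁶ log(1/ρ)/(α²ρ²)) examples for error α and disagreement probability ρ. They rely on a partition procedure for matroids from [KMM+25].

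In this paper we treat both questions for lattices. Section 2 gives the definitions. Section 3 gives examples, among them lattices of VC dimension 2 and arbitrarily large homological dimension (Theorem 7).

Section 4 shows that every String Extension Learner can be made replicable for targets of height at most n, using O(n³/(αρ²) + (n/α) log(1/(αβ))) examples at confidence 1 − β (Theorem 13). The method only computes and compares suprema.

Section 5 contains our main result: **the list number of a finite lattice is its homological dimension plus one** (Theorem 16). Together with Theorem 7, this answers the question about the VC dimension in the negative (Corollary 17).

We use some basic algebraic topology, for which the reader is referred to [Hat02] and [Bjö95].

## 2 Definitions and Basic Properties

Let Σ be a countable alphabet, ε the empty word and # the pause symbol. The inequalities of Hoeffding, McDiarmid and Efron–Stein can be found in [BLM13].

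**Definition 1** ([KK10]). A *String Extension Space* (SES) is a pair (V, f). Here (V, ⊑) is an upper semi-lattice with computable supremum ⊔, the map f : Σ\* → V is computable, and each element of V is the supremum of finitely many values of f. We assume that V has a least element ⊥, the empty supremum, and put f(#) = ⊥.

The elements of V are called *grammars*. The language of v is L(v) = {x ∈ Σ\* | f(x) ⊑ v}. These languages form a *String Extension Class* (SEC). The *String Extension Learner* maps a finite set D to φ(D) = ⊔_{x∈D} f(x). The *height* of v is the supremum of the numbers of steps in strictly ascending chains from ⊥ to v.

### Learning from Random Examples

**Definition 2.** A *source* consists of a target t ∈ V and a distribution μ on Σ\* ∪ {#}. A learner receives a fixed number N of independent draws from μ, where each word is labeled according to its membership in L(t). It may be randomized and may output any language h. The *error* of h is μ(h △ L(t)).

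A learner is *safe* iff it treats negative examples as pauses and always outputs a grammar v ⊑ φ(D), where D is the set of its positive examples.

A safe learner thus learns from positive data and never overgeneralizes. In analyzing it we may assume that μ is supported on L(t) ∪ {#}.

**Definition 3.** Let α, β, ρ ∈ (0, 1).

- A learner is *ρ-replicable* on a source iff two runs with independent samples and the same random seed give the same output with probability at least 1 − ρ.
- It is *(ℓ, α, β)-list replicable* on a source iff there is a list of at most ℓ languages, each of error at most α, that contains its output with probability at least 1 − β.
- The *list number* of (V, f) is the least ℓ such that, for all α and β, some learner is (ℓ, α, β)-list replicable on every source.

If L(⊥) contains a word, that word can take the place of the pause. The list number is then that of [CMY23].

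### Order Complexes

For a finite poset P, the *order complex* ΔP has the chains of P as its simplices. We view a point c of ΔP as a probability vector on P whose support is a chain, and write min c and max c for the ends of that chain. Intervals of V are written [u, v], [u, v), (u, v] and (u, v). Reduced homology is denoted by H̃, with H̃₋₁(∅; 𝕜) = 𝕜.

**Definition 4.** Let V be finite. Its *homological dimension* hd(V) is the largest k such that

H̃_{k−2}(Δ(u, v); 𝕜) ≠ 0

for some u ⊏ v and some field 𝕜. If |V| = 1, we put hd(V) = 0.

If |V| > 1, then hd(V) is at least 1 and at most the height of the top element. Homological dimensions of concept classes were introduced by Yang [Yan17] as upper bounds on the VC dimension. They were related to order complexes in [CEYZ20].

We need a form of the standard carrier lemma [Bjö95]. A *P-complex* is a finite CW complex A whose cells are labeled by elements of a finite poset P such that, for each J ∈ P, the cells with label at most J form a contractible subcomplex A_J. A continuous map A → B between P-complexes *respects labels* iff it sends each A_J into B_J.

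**Lemma 5.** *Between any two P-complexes there is a cellular map respecting labels, and any two maps respecting labels are homotopic. In particular, any two P-complexes are homotopy equivalent.*

*Proof.* Construct the map one skeleton at a time. The boundary of a cell with label J has already been mapped into B_J. Since B_J is contractible, the map extends over the cell inside B_J, and cellular approximation makes the extension cellular. A homotopy is constructed in the same way on the products of cells with [0, 1]. For the last claim, take maps in both directions and compare their compositions with the identities. ∎

## 3 Example SECs

Over a finite alphabet, the grammars of the k-factor languages [KK10] form the lattice of all subsets of Σᵏ. The order complex of its proper part is a sphere of dimension |Σ|ᵏ − 2. Height and homological dimension therefore both equal |Σ|ᵏ. In contrast, a finite chain with at least two elements has homological dimension 1 whatever its height, since its open intervals are empty or contractible.

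Further examples arise when Σ is an algebraic structure and f(x) is the substructure generated by the letters of x. For subspaces of an r-dimensional vector space, the height is r. For subgroups of (ℤ/sℤ)ʳ it is at most r log₂ s, and for permutation groups of degree r it is at most log₂(r!). Subgroup lattices in general do not come from matroids.

Our main example iterates a construction of Danzer [Dan84] from the theory of abstract polytopes.

**Definition 6.** Let S₁ be a set with one element and V₁ = {∅, S₁}. Given a family V_k of subsets of S_k, let S_{k+1} be the set of all functions S_k → {0, 1}. For a ∈ S_{k+1} and F ⊆ S_k, let

⟨a, F⟩ = {b ∈ S_{k+1} | b agrees with a outside F},

and put V_{k+1} = {∅} ∪ {⟨a, F⟩ | a ∈ S_{k+1}, F ∈ V_k}.

A non-empty intersection ⟨a, F⟩ ∩ ⟨b, G⟩ has the form ⟨e, F ∩ G⟩. By induction, V_k is closed under intersection and contains ∅, S_k and all singletons. It is therefore a lattice under inclusion.

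Take S_k as the alphabet, and let f_k(x) be the least member of V_k containing the letters of x. Then (V_k, f_k) is an SES with L(F) = F\*. All its languages are 1-factor languages, and all contain ε.

**Theorem 7.** *For k ≥ 2, the SEC of (V_k, f_k) has VC dimension 2, and hd(V_k) = k.*

*Proof.* Regarding the VC dimension: any two letters are shattered. Call letters z₁, z₂, z₃ *independent* iff, for each i, some member of the family omits z_i and contains the other two. We show by induction that there are no such letters. This is clear for V₁.

Suppose that z₁, z₂, z₃ ∈ S_{k+1} are independent, with witnesses ⟨a_i, F_i⟩. For each i there is a coordinate s_i ∉ F_i at which z_i differs from both other letters. Now let {i, j, l} = {1, 2, 3}. The letters z_j and z_l both belong to ⟨a_i, F_i⟩ and differ at s_j. Hence s_j ∈ F_i. Thus s₁, s₂, s₃ are independent in V_k, a contradiction.

If three words x₁, x₂, x₃ were shattered, there would be languages F_i\* omitting x_i and containing the other two words. Choosing from each x_i a letter outside F_i would give three independent letters. So the VC dimension is 2.

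Regarding hd(V_k): we claim that every maximal chain of V_k has k steps, and that every interval of length two has exactly two interior elements. Both claims hold for V₁.

The atoms of V_{k+1} are the singletons ⟨a, ∅⟩, and the elements above such an atom form a copy of V_k. This gives the first claim, and the second for intervals not starting at ∅. An interval of length two starting at ∅ ends in some ⟨a, {s}⟩, which contains exactly two atoms.

Hence the order complex of the proper part of V_k has dimension k − 2, and each face of codimension one lies in exactly two maximal faces. The sum of all maximal faces is a non-zero reduced cycle modulo 2. Having top dimension, it is not a boundary. So hd(V_k) ≥ k, and equality holds because the height is k. ∎

## 4 Replicable Learning of SECs

In this section (V, f) is any SES, possibly infinite. The target has height at most n ≥ 1, and n is known. We treat # as a word belonging to every language.

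The sample is a tuple A = (A₁, …, A_T) of T = 2Q blocks with m draws each, so N = mT. Each block is given to its own String Extension Learner, and a word is kept only if enough of these learners accept it. Two samples are *neighbors* iff they differ in at most one block.

**Definition 8.** Let X be a set of words. Block i *accepts y relative to X* iff f(y) ⊑ φ(A_i ∩ X). For q ≥ 1, the set X is *q-supported* iff each of its words is accepted relative to X by at least q blocks.

Acceptance is monotone in X, so the union C_q of all q-supported sets is q-supported. We put

g_q(A) = ⊔_i φ(A_i ∩ C_q).

Chains that move little when the data change are also used in [KMM+25, WY26]. The use of the Efron–Stein inequality on such a chain follows [NST26]. What we add is a chain that is cheap to compute in every lattice and is stable under the replacement of a whole block.

**Lemma 9.** *We have the following.*

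*(i) Every q-supported set is contained in L(g_q(A)).*

*(ii) φ(A₁ ∪ … ∪ A_T) ⊒ g₁(A) ⊒ g₂(A) ⊒ ….*

*(iii) If A and A′ are neighbors, then g_{q+1}(A) ⊑ g_q(A′).*

*(iv) g_q(A) can be computed with N evaluations of f and O(N³) suprema and equality tests.*

*Proof.* Each y ∈ C_q is accepted by some block, so f(y) ⊑ g_q(A). This proves (i) and shows that g_q(A) is the supremum of f(C_q). A set that is (q+1)-supported for A is q-supported for A and for each neighbor of A. This gives (ii) and (iii).

For (iv), start with the set X of all sampled words. While some word of X is accepted relative to X by fewer than q blocks, delete it. By monotonicity, no word of C_q is ever deleted. The final X is q-supported, so it consists exactly of the sampled words of C_q. There are at most N + 1 rounds, each using O(NT) operations. ∎

**Lemma 10.** *Let m = ⌈8n/α⌉. With probability at least 1 − 2mT e^{−T/8}, all of g₁(A), …, g_Q(A) have error at most α.*

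*Proof.* Let p(y, X) be the probability that a random block accepts y relative to X. Let X₀ be the support of μ, and put

X_{j+1} = {y ∈ X_j | p(y, X_j) ≥ 3/4}, X_∞ = ⋂_j X_j.

A block is finite, so its intersection with X_j eventually equals its intersection with X_∞. Hence p(y, X_∞) ≥ 3/4 for all y ∈ X_∞.

We bound the mass outside X_∞ by leaving one example out. Draw y₀, …, y_m independently. Call a position i *essential* iff, for some j,

y_i ∈ X_j \ X_{j+1} and f(y_i) ⋢ φ({y_l | l ≠ i} ∩ X_j).

List the essential positions in order of non-increasing j. Each strictly increases the supremum of those before it, so there are at most n of them. Each position is essential with probability at least μ(X₀ \ X_∞)/4. Therefore

μ(X₀ \ X_∞) ≤ 4n/(m + 1) ≤ α/2.

Let B be the set of words in X_∞ that fewer than Q blocks of A accept relative to X_∞. By Hoeffding's inequality, a fixed word belongs to B with probability at most e^{−T/8}. The same bound holds for the word at a fixed position of the sample: if it lies in X_∞, its own block accepts it, and the other blocks are independent of it.

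By a union bound and Markov's inequality, except with probability (mT + 2/α)e^{−T/8} ≤ 2mT e^{−T/8}, the set B contains no sampled word and μ(B) ≤ α/2. In that case X_∞ \ B meets each block in the same set as X_∞ does, so it is Q-supported. Now apply Lemma 9(i) and (ii). ∎

**Lemma 11.** *Let Q = w² for an integer w ≥ 1. Let A and B be independent samples, and let q be uniform in {1, …, Q}. Then Pr[g_q(A) ≠ g_q(B)] ≤ 10(n + 1)/w.*

*Proof.* Let d_q(A) be the largest j ∈ {0, …, w} with 1 ≤ q − j, q + j ≤ Q and g_{q−j}(A) = g_{q+j}(A). Call q *shallow* for A iff d_q(A) < w. The sequence g₁(A), …, g_Q(A) consists of at most n + 1 constant runs, so at most 2w(n + 1) indices are shallow.

Define a vector Ψ(A) indexed by pairs (q, v). Its entry is d_q(A) if v = g_q(A), and 0 otherwise.

Let A′ be a neighbor of A, and suppose d_q(A) = j ≥ 1. By Lemma 9,

g_{q−j}(A) ⊒ g_{q−j+1}(A′) ⊒ g_{q+j−1}(A′) ⊒ g_{q+j}(A).

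The two ends are equal. Hence g_q(A′) = g_q(A) and d_q(A′) ≥ j − 1. By symmetry, each q contributes at most 1 to ‖Ψ(A) − Ψ(A′)‖₂². It contributes 0 unless it is shallow for A or A′. Thus ‖Ψ(A) − Ψ(A′)‖₂² ≤ 4w(n + 1).

Applying the Efron–Stein inequality to each coordinate, with the T blocks as the independent variables, gives

E‖Ψ(A) − Ψ(B)‖₂² = 2 Σ_{q,v} Var Ψ_{q,v} ≤ 4w(n + 1)T = 8(n + 1)w³.

An index q with g_q(A) ≠ g_q(B) is shallow for A or contributes at least w² to this squared distance. The expected number of such indices is therefore at most 2w(n + 1) + 8w(n + 1). Divide by Q. ∎

To do without a common seed, we consider the whole chain at once. Let c(A) be the probability vector on V with

c_v(A) = |{q ≤ Q | g_q(A) = v}| / Q,

and let c̄ be its expectation.

**Lemma 12.** *For 0 < η ≤ 1, we have ‖c(A) − c̄‖_∞ ≤ η with probability at least 1 − (13/η) exp(−η²Q/16).*

*Proof.* By Lemma 9(iii), passing to a neighbor removes at most the first and the last index from a constant run. By symmetry, each c_v changes by at most 2/Q. The same holds for the maximum of any set of coordinates. By McDiarmid's inequality, any such quantity deviates from its mean by η/2 in a given direction with probability at most exp(−η²Q/16).

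Apply this, in both directions, to the at most 4/η coordinates with c̄_v > η/4. Divide the other coordinates greedily into at most 4/η + 1 groups, each of total mean at most η/2. Apply the upward bound to the maximum of each group, whose mean is at most η/2. Outside these at most 13/η events, every coordinate is within η of its mean. ∎

**Theorem 13.** *Let (V, f) be an SES, n ≥ 1 and α, β, ρ ∈ (0, 1/2]. There are safe learners with the following guarantees on every source whose target has height at most n.*

*(i) The first is ρ-replicable and has error at most α with probability at least 1 − β. It uses O(log(n/ρ)) random bits and*

*N = O( n³/(αρ²) + (n/α) log(1/(αβ)) )*

*examples.*

*(ii) The second is deterministic and (n + 1, α, β)-list replicable. It uses N = O((n³/α) log(n/(αβ))) examples.*

*Both use a number of evaluations of f, suprema and equality tests that is polynomial in N. If f and ⊔ are computable in polynomial time, both run in time polynomial in N, the size of the examples and the maximal size of a grammar below the target.*

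*Proof.* Let m = ⌈8n/α⌉. The failure probability in Lemma 10 is at most β/2 once Q is a sufficiently large constant multiple of log(n/(αβ)).

(i) Let w be the least power of two such that w ≥ 10(n + 1)/ρ and Q = w² meets this requirement. Use the seed to choose q ≤ Q uniformly, and output g_q(A). Lemmas 10 and 11 give the claim.

(ii) Let η = 1/(3(n + 1)). Choose Q = O(n² log(n/(αβ))) so that Lemmas 10 and 12 each fail with probability at most β/2. Output a grammar v maximizing c_v(A).

Call a sample *good* iff it satisfies the conclusions of both lemmas, and fix one good sample A⁰. For every good A, the output v has c_v(A) ≥ 1/(n + 1) > 2η, so c_v(A⁰) > 0. The support of c(A⁰) is the required list.

Safety and the bounds on computation follow from Lemma 9. ∎

For subspaces, (i) lowers the dependence on dimension and accuracy from n⁶/α² in [NST26] to n³/α. Our error is measured on the source, whereas their algorithm also covers most of an arbitrary input sequence. The theorem applies equally to the subgroup lattices of Section 3.

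## 5 The List Number of an SEC

In this section V is finite. We first show that the chain c(A) can be continuously replaced by a chain of at most hd(V) + 1 grammars lying between its ends.

**Lemma 14.** *Let d = hd(V). There is a continuous map ψ : ΔV → ΔV such that, for every c, the support of ψ(c) has at most d + 1 elements and lies in [min c, max c].*

*Proof.* We may assume |V| > 1, so d ≥ 1.

*Step 1. For u ⊏ v, the suspension of Δ(u, v) is homotopy equivalent to a finite CW complex of dimension at most d − 1.*

If (u, v) is empty, the suspension consists of two points. Otherwise let Δ(u, v) have r components. Its suspension is homotopy equivalent to the wedge of r − 1 circles and the suspensions of the components. If r > 1, then d ≥ 2, so the circles have admissible dimension.

The suspension of a component is simply connected. Over every field, its reduced homology vanishes in degrees above d − 1. By universal coefficients, its reduced integral homology vanishes above degree d − 1 and is free in degree d − 1.

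We now use [Hat02, Proposition 4C.1]. A simply connected CW complex with finitely generated homology is homotopy equivalent to one with a j-cell for each infinite cyclic summand of H_j, and a j-cell and a (j+1)-cell for each finite cyclic summand. In our case all these cells have dimension at most d − 1.

*Step 2. Construction of a small complex.*

Let P be the set of closed intervals of V, ordered by inclusion. Labeling each chain by the interval between its ends makes ΔV a P-complex, as each Δ[u, v] is a cone. We build a P-complex Y of dimension at most d, treating the intervals in order of size.

For an interval [u, u], add one vertex. Now let I = [u, v] with u ⊏ v. Let Y′ consist of the cells labeled by proper subintervals of I. The corresponding part of ΔV is Δ[u, v) ∪ Δ(u, v], which is the suspension of Δ(u, v). By Lemma 5, applied to the poset of proper subintervals of I, this part is homotopy equivalent to Y′.

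Step 1 thus provides a finite complex Z of dimension at most d − 1 and a cellular homotopy equivalence Z → Y′. Attach the cone over Z along this map, and label the new cells by I. They have dimension at most d. The complex Y_I is the mapping cone of a homotopy equivalence, so it is contractible.

*Step 3. The map.*

By Lemma 5 there are cellular maps ΔV → Y and Y → ΔV respecting labels. Their composition ψ respects labels, and its image lies in the d-skeleton of ΔV. ∎

The next lemma shows that no such map can have smaller supports, even if arbitrary sets of words may be used in place of grammars.

**Lemma 15.** *Let u ⊏ v, and let X be a finite set of words. Let ψ be a continuous map from Δ[u, v] to the probability vectors on subsets of X. Suppose that each ψ(c) is supported on at most ℓ sets h, and that each of them satisfies*

*(a) h ⊆ L(max c), and*

*(b) h ⊈ L(u) whenever min c ≠ u.*

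*Then H̃_{k−2}(Δ(u, v); 𝕜) = 0 for all k ≥ ℓ and all fields 𝕜.*

*Proof.* Write

K = Δ[u, v], K₋ = Δ[u, v), K₊ = Δ(u, v], K₀ = K₋ ∩ K₊ = Δ(u, v).

Let M be the simplicial complex whose vertices are the subsets of X ∩ L(v) and whose simplices are all collections of at most ℓ vertices. For a simplex σ, put r(σ) = u ⊔ φ(⋃σ). Define three subcomplexes:

- M₋ consists of the simplices σ with r(σ) ≠ v;
- M₊ consists of the simplices all of whose vertices h satisfy h ⊈ L(u);
- M₀ = M₋ ∩ M₊.

By (a) and (b), ψ maps K, K₋, K₊ and K₀ into M, M₋, M₊ and M₀, respectively.

On the non-empty simplices of M₀, the map r is order-preserving and takes values in (u, v). Through barycentric subdivision, it defines a continuous map r : M₀ → K₀. By (a), the composition r ∘ ψ maps each cone Δ(u, z], for z ∈ (u, v), into itself. Label each chain in K₀ by its maximum. Lemma 5 then shows that r ∘ ψ is homotopic to the identity of K₀. Hence ψ induces an injection H̃_{k−2}(K₀) → H̃_{k−2}(M₀). (If K₀ is empty, so is M₀, and this remains true.)

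Consider the maps

H_{k−1}(K₋, K₀) → H_{k−1}(M₋, M₀) → H_{k−1}(M, M₊),  (1)

induced by ψ and by inclusion. As K₋ is a cone, the connecting homomorphism H_{k−1}(K₋, K₀) → H̃_{k−2}(K₀) is an isomorphism. Connecting homomorphisms commute with ψ, so the first map in (1) is injective.

The second map is injective as well. Since M₀ = M₋ ∩ M₊, the relative simplicial chain complex of (M₋, M₀) embeds in that of (M, M₊). Since dim M ≤ ℓ − 1 ≤ k − 1, there are no non-zero boundaries in degree k − 1.

However, the composition in (1) factors through H_{k−1}(K, K₊). This group is zero, because K and K₊ are both cones. Therefore H̃_{k−2}(K₀) ≅ H_{k−1}(K₋, K₀) = 0. ∎

We can now prove our main theorem.

**Theorem 16.** *Let (V, f) be an SES with V finite, and let d = hd(V). The list number of (V, f) is d + 1. More precisely:*

*(i) For all α, β ∈ (0, 1/2], some deterministic safe learner is (d + 1, α, β)-list replicable on every source. It uses O((1/α) log(1/(αβ))) examples, where the constant depends on V.*

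*(ii) If α < 1/|range(f)| and β < 1/(d + 1), then no learner is (d, α, β)-list replicable on every source, whatever its sample size and hypotheses.*

*Proof.* The case d = 0 is trivial, so let d ≥ 1.

(i) Let n be the height of the top element, and take ψ from Lemma 14. As ΔV is compact, there is an η ∈ (0, 1], depending only on V, such that

‖c − c′‖_∞ ≤ 2η implies ‖ψ(c) − ψ(c′)‖_∞ < 1/(d + 1).

Choose m and Q so that Lemmas 10 and 12 each fail with probability at most β/2. This gives the stated sample size. The learner outputs a grammar of largest weight in ψ(c(A)). Every grammar in the support of ψ(c(A)) lies between g_Q(A) and g₁(A), so the learner is safe.

As before, call a sample good iff it satisfies the conclusions of both lemmas, and fix a good A⁰. The support of ψ(c(A⁰)) consists of at most d + 1 grammars, all of error at most α. For any good A, the output has weight at least 1/(d + 1) in ψ(c(A)). By the choice of η, it has positive weight in ψ(c(A⁰)).

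(ii) Suppose that such a learner exists. Let X contain exactly one word for each value of f. For c ∈ ΔV and x ∈ X, put

y_x(c) = Σ_{z ⊒ f(x)} c_z.

Let μ_c give the word x probability |2y_x(c) − 1|/|X|, and put the remaining mass on #. Label x positive iff y_x(c) > 1/2.

These labels are those of a target in V, namely the largest t in the support of c with Σ_{z⊒t} c_z > 1/2. Moreover, the distribution of labeled examples depends continuously on c, because a label changes only where its word has probability zero.

For h ⊆ X, let P_h(c) be the probability that the learner's output on this source meets X in exactly h. The sample size is fixed, so P_h is continuous. Define ψ(c) by normalizing the vector with entries

max(0, P_h(c) − β).

This vector is non-zero, since some h has P_h(c) ≥ (1 − β)/d > β. Every h with P_h(c) > β is the restriction to X of a language on the learner's list. So ψ is continuous, and each ψ(c) is supported on at most d sets, all of error at most α.

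A word with y_x(c) ∈ {0, 1} has probability 1/|X| > α, and so each of these sets classifies it correctly. Each of them therefore satisfies

X ∩ L(min c) ⊆ h ⊆ L(max c).

Every grammar is a supremum of values of f on X. Thus, if u ⊏ min c, then X ∩ L(min c) ⊈ L(u). The restriction of ψ to any Δ[u, v] therefore satisfies the hypotheses of Lemma 15 with ℓ = d. Taking k = d contradicts hd(V) = d. ∎

For example, the k-factor languages have list number |Σ|ᵏ + 1, and a finite chain with at least two elements has list number 2. Whenever hd(V) equals the height, the efficient learner of Theorem 13(ii) already has optimal list size. This includes the lattices of Definition 6.

**Corollary 17.** *For every k ≥ 2, the SEC of (V_k, f_k) is a finite class of regular languages with VC dimension 2 and list number k + 1. This also holds in the model without pauses.*

*Moreover, with pauses, no safe learner for this class is (k, α, β)-list replicable on every source, for any α < 1 and β < 1/(k + 1).*

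*Proof.* The first claim follows from Theorems 7 and 16. The word ε can replace the pause.

For the last claim, suppose that such a safe learner exists. Let U_F be the uniform distribution on the letters of F, and let U_∅ be concentrated on #. For c ∈ ΔV_k, use the distribution Σ_F c_F U_F with target max c. Define ψ as in the proof of Theorem 16(ii), with X = S_k.

Safety gives condition (a) of Lemma 15 for u = ∅ and v = S_k. If min c ≠ ∅, the grammar ∅ has error 1, which gives (b). The lemma now contradicts the non-zero homology class found in the proof of Theorem 7. ∎

*Remark.* Passing to a larger class cannot decrease the list number, and a finite extremal class of VC dimension e has list number at most e + 1 [BHH+25]. Restrict the class of Corollary 17 to a finite domain containing ε and one word for each other value of f_k. The result is an intersection-closed class of VC dimension 2 all of whose extremal superclasses have VC dimension at least k.

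An exponential increase was known to be necessary for general classes [CCH+24]. The example shows that no bound exists. It conflicts with the constant-factor embedding of intersection-closed classes on which, as we understand it, the compression bound of [RR22] rests. It does not refute that compression bound itself.

## 6 Conclusion and Outlook

The lattice of grammars determines how far independent learners can agree. With a short common seed, a bound on the height of the target suffices for agreement on a single grammar, using polynomially many examples and suprema. Without a seed, the number of grammars that must be tolerated in a finite lattice is given exactly by the homology of its intervals, and the VC dimension does not bound it.

Several questions remain. The learner of Theorem 16(i) uses a map for which we have no efficient construction, so we do not know when the optimal list size is attainable in polynomial time. We have not shown that the exponent 3 in Theorem 13 is optimal. Finally, our lower bound for learners that may overgeneralize needs an error below 1/|range(f)|, which for the lattices V_k is the reciprocal of a tower of exponentials. Their optimal list size at a fixed accuracy is left open.
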